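# Parallel Momentum Methods Without an Error Floor: Recovering Non-Convex Gradients from Sparse, Sign and Low-Rank Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** When workers with different data send biased compressed gradients and keep no memory, known guarantees for parallel momentum methods contain a residual error. We ask whether the compressor has destroyed the missing information, and we show that it has not, even for general non-convex losses. Suppose that each message is a best approximation of the local gradient from a closed cone, as in Top-$K$, scaled sign and low-rank compression. If the loss is smooth, bounded below and has a Lipschitz Hessian, the server can recover its full gradient in $\mathbb R^d$ to accuracy $\tau$ from $\mathcal O(d/(\alpha\tau^3))$ messages, where $\alpha$ is the contraction parameter. For Top-$K$ and scaled sign, a topological argument removes the Hessian assumption at a cost of $\mathcal O(\tau^{-6d})$ messages. Momentum methods therefore reach any stationarity tolerance with unmodified workers and arbitrary heterogeneity. We also prove that such workers need polynomially more messages than error feedback, and that recovery is impossible under clipping.

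## I. Introduction

Consider a server and $n$ workers that seek a stationary point of
$$f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x\in\mathbb R^d. \tag{1}$$
Only worker $i$ knows $f_i$. When the server queries it at $x$, it answers with the *message* $Q(\nabla f_i(x))$ for a fixed operator $Q$, and it remembers nothing. Given an estimate $\hat g^k$ of $\nabla f(x^k)$, the parallel momentum method sets
$$v^k=(1-\beta)v^{k-1}+\beta\hat g^k,\qquad x^{k+1}=x^k-\gamma v^k. \tag{2}$$

Beikmohammadi, Khirirat and Magnússon [1] study (2) with $\hat g^k$ equal to the average of the messages at $x^k$. They place Top-$K$ sparsification, scaled sign compression and clipping in one model of bias. For each of them, the bound on the bias has a constant term that persists with exact local gradients.

This leaves a question open. Is the residual error caused by the way the server uses the messages, or do the messages fail to determine the gradient?

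All three operators are nearest-point maps. The first two project onto non-convex *cones*, while clipping projects onto a *ball*. We show that this difference gives them opposite answers.

Non-convexity is the main obstacle. A message reveals a descent direction and the slope along it, so the server can follow a descent path and add up the decrease of the loss. However, paths from neighboring points may end at different critical points with unknown values. We therefore track the change of the *gradient* along the path. The gradient at the end is known to be nearly zero, wherever the path stops.

### A. Contributions

- For every compressor that projects onto a closed cone, we recover the gradient of a non-convex loss with a Lipschitz Hessian. The number of messages is polynomial in the dimension and the inverse accuracy.
- For finite unions of subspaces, we give an explicit bound that needs only Lipschitz gradients. For low-rank compression, we show that finitely many messages suffice under the same assumption.
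- We deduce that (2) can be run with no error floor and no similarity assumption on the losses.
- We prove lower bounds that separate memoryless workers from error feedback, and we show that no server removes the floor caused by clipping.

These results describe the information in the messages and are not a practical substitute for error feedback. We assume exact local gradients, real arithmetic, and a server that reads each worker's message separately.

### B. Organization

Section II discusses earlier work. Section III states the main results, and Section IV specializes them to particular operators. Section V contains the proofs, and Section VI lists what remains open.

## II. Related Works

### A. Biased Compression Without Memory

General analyses of biased gradient methods guarantee convergence to a neighborhood [1], [2]. Averaging Top-1 messages can even diverge on strongly convex quadratics [3]. Existing remedies without worker memory change what is sent. The induced compressor [8] adds a random unbiased correction. The method of [9] compresses the difference from the previous aggregate, and its guarantee limits the dissimilarity of the workers. We leave the messages unchanged and allow any dissimilarity.

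### B. Error Feedback

Error feedback [4], [5] stores a vector at each worker. EF21 [6] reaches $\|\nabla f\|\le\epsilon$ in $\mathcal O(1/(\alpha\epsilon^2))$ rounds on heterogeneous non-convex problems, and [7] gives recent tight analyses of such methods. Theorem 2 shows that memory is not needed for convergence, and Theorem 3 bounds from below the price of giving it up.

### C. Determination of Functions by Slopes

A convex function that is bounded below is determined, up to a constant, by the norm of its gradient [10], [11], and this determination is stable [12]. For non-convex functions the statement is false, and the theorem of Daniilidis and Salas [13] requires compact sublevel sets and the values on the whole critical set. We show that a compressed gradient removes the need for both.

Several of our tools have precedents. Lemma 1 is a non-smooth analogue of the identity $\nabla\frac12\|\nabla\phi\|^2=\nabla^2\phi\,\nabla\phi$ used in [10], and Algorithm 1 discretizes the characteristics of an eikonal equation. Hessian-vector products are summed along a path in [14], where an oracle supplies them. Finite differences at a random point of a small cube are used to compute subgradients in [15]. The proof of Lemma 2 borrows the ideas of microlocal cut-off [16] and torsion [17], although it uses no sheaf theory.

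## III. Gradient Recovery and Convergence

**Assumption 1 (Conic compressor).** The set $\mathcal C\subseteq\mathbb R^d$ is closed, and $t\mathcal C\subseteq\mathcal C$ for all $t\ge0$. For every $g$, the vector $Q(g)$ is a point of $\mathcal C$ nearest to $g$, with ties broken arbitrarily. For some $\alpha\in(0,1]$ and all $g$, we have $\|Q(g)-g\|^2\le(1-\alpha)\|g\|^2$.

**Assumption 2.** Each $f_i$ is bounded below and has an $L$-Lipschitz gradient.

**Assumption 3** (used only where stated). Each $f_i$ has a Hessian that is $\rho$-Lipschitz in operator norm, where $\rho>0$.

For a unit vector $c$ we have $\min_{t\ge0}\|g-tc\|^2=\|g\|^2-\max(\langle c,g\rangle,0)^2$. Assumption 1 therefore gives
$$\|Q(g)\|=\max_{c\in\mathcal C,\ \|c\|=1}\langle c,g\rangle\ \ge\ \sqrt\alpha\,\|g\|. \tag{3}$$
For $g\neq0$, the maximum is attained at $Q(g)/\|Q(g)\|$.

Let $\phi$ be one of the local losses. We write its message as
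$$Q(\nabla\phi(z))=a(z)\,c(z),$$
where $a(z)\ge0$ and $c(z)\in\mathcal C$ is a unit vector, chosen arbitrarily if $a(z)=0$. By (3), the function $a$ is $L$-Lipschitz.

**Key lemma for conic compressors.** The lengths of nearby messages reveal how the entire gradient changes in the direction $c(z)$. For $r>0$ and the standard basis vectors $e_l$, define
$$D_l^+(z)=\frac{a(z+re_l)-a(z)}r,\qquad D_l^-(z)=\frac{a(z)-a(z-re_l)}r,$$
$$\hat w_l(z)=\frac{D_l^+(z)+D_l^-(z)}2,\qquad W(z)=\sum_{l=1}^d\big(D_l^+(z)-D_l^-(z)+\rho r\big).$$
The server obtains $c(z)$, $\hat w(z)$ and $W(z)$ from $2d+1$ messages.

**Lemma 1.** *Under Assumptions 1–3, every $z$ satisfies*
$$\|\hat w(z)-\nabla^2\phi(z)c(z)\|\le W(z)/2.$$
*If $z$ is uniform in an axis-parallel cube of side $s$, then $\mathbf E\,W(z)\le dr(2L/s+\rho)$.*

*Proof.* See Section V-A.

This leads to the following procedure.

> **Algorithm 1.** The inputs are $x$, an accuracy $\tau>0$, and a positive bound $\Delta\ge\phi(x)-\inf\phi$. Set
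> $$\lambda=\frac{\sqrt\alpha\,\tau}2,\quad h=\min\Big\{\frac\lambda{5L},\frac{\lambda\tau}{8\rho\Delta}\Big\},\quad s=\frac h{\sqrt d},\quad r=\frac{\rho h}{2d(2L/s+\rho)}.$$
> Start from $y=x$ and $\hat g=0$. While $a(y)>\lambda$:
> 1. Draw $z$ uniformly from $y+[0,s]^d$, repeating until $W(z)\le\rho h$.
> 2. Replace $y$ by $y-h\,c(z)$, and replace $\hat g$ by $\hat g+h\,\hat w(z)$.
>
> Return $\hat g$.

Without Assumption 3, a descent path can run along a set on which the Hessian does not exist. We then use the following statement in place of Lemma 1. The index of the small partial derivative may vary arbitrarily from point to point.

**Lemma 2.** *Let $\ell,r,\eta>0$, and let $\Psi(y,s)$ be a $C^1$ function on $\mathbb R^m\times\mathbb R$ such that*
$$\min_{1\le j\le m}|\partial_{y_j}\Psi|\le\eta\quad\text{on }[0,\ell]^m\times[0,r].$$
*Suppose that $\Psi(y,\cdot)$ is non-increasing on $[0,r]$ for every $y\in[0,\ell]^m$ with $\max_jy_j=\ell$. Then*
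$$\Psi(0,r)\le\Psi(0,0)+2^{m+1}m\eta\ell .$$

*Proof.* See Section V-B.

Call two functions *compatible* at $z$ if their gradients at $z$ have a common nearest point in $\mathcal C$, that is, if they can produce the same message.

**Theorem 1 (Gradient recovery).** *Let Assumptions 1 and 2 hold, and let $\Delta_x:=\phi(x)-\inf\phi\le\Delta$.*

1. *(Any cone.) Under Assumption 3, every output of Algorithm 1 satisfies $\|\hat g-\nabla\phi(x)\|\le\tau$. The expected number of messages is at most*
$$1+\frac{448\,d\,\Delta_x}{\alpha\tau^2}\Big(L+\frac{\rho\Delta}\tau\Big).$$
2. *(No Hessian.) Let $\mathcal C$ be a finite union of linear subspaces, and let $0<\tau\le\sqrt{L\Delta}$. There is a set $\Gamma$, independent of $\phi$, with*
$$|\Gamma|\le\big(CL\Delta/\tau^2\big)^{3d}$$
*and the following property. Every $\tilde\phi$ that has an $L$-Lipschitz gradient and is compatible with $\phi$ on $\Gamma$ satisfies $\|\nabla\tilde\phi(x)-\nabla\phi(x)\|\le\tau$. The constant $C$ depends only on $\mathcal C$, $d$ and $\alpha$.*

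*Proof.* See Section V-C.

In part 2, the server queries $\Gamma$ and returns $\nabla\tilde\phi(x)$ for any $\tilde\phi$ with an $L$-Lipschitz gradient that fits the replies.

**Remark 1.** Letting $\tau\to0$ in either part shows that two losses with the same messages everywhere differ by a constant. The losses must be bounded below, since $2x_1+\sin x_2$ and $2x_1-\sin x_2$ have the same Top-1 messages.

**Theorem 2 (No error floor).** *Let the hypotheses of either part of Theorem 1 hold. Let $H\ge\frac1n\sum_i(f_i(x^0)-\inf f_i)$, $0<\epsilon\le\sqrt{LH}$, $\beta\in(0,1]$ and $\gamma=\beta/(3L)$. Run (2) with $v^{-1}=\hat g^0$, where $\hat g^k$ is the average of the local gradients recovered at $x^k$ with $\tau=\epsilon/4$ and $\Delta=2nH$. Stop as soon as $\|\hat g^k\|\le3\epsilon/4$.*

*The method stops at some $k\le96LH/(\beta\epsilon^2)$, and then $\|\nabla f(x^k)\|\le\epsilon$. With part 1 and part 2, respectively, the expected total number of messages is*
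$$\mathcal O\Big(\frac{dnLH^2}{\alpha\beta\epsilon^4}\Big(L+\frac{n\rho H}\epsilon\Big)\Big)\qquad\text{and}\qquad\mathcal O\Big(\frac{nLH}{\beta\epsilon^2}\Big(\frac{32CnLH}{\epsilon^2}\Big)^{3d}\Big).$$

*Proof.* See Section V-D.

The output is correct on every run, because randomness affects only the number of messages. No server with this property matches the $\mathcal O(\epsilon^{-2})$ cost of error feedback.

**Theorem 3 (Lower bounds).** *Let $n=d=2$, let $Q$ be Top-1, and let $L=\rho=H=1$ and $x^0=0$. Consider a server whose output satisfies $\|\nabla f\|\le\epsilon$ on every instance and every run. As $\epsilon\to0$, its worst-case expected number of messages is $\Omega(\epsilon^{-9/4})$ under Assumptions 2 and 3, and $\Omega(\epsilon^{-4})$ under Assumption 2 alone.*

*Proof.* See Section V-E.

## IV. Applications

### A. Sparsification and Sign Compression

Top-$K$ is the nearest-point map onto the union of the $K$-dimensional coordinate subspaces, with $\alpha=K/d$. The scaled sign $Q(g)=\frac{\|g\|_1}d\operatorname{sign}(g)$, with $\operatorname{sign}(0)\in\{\pm1\}$, is the nearest-point map onto the union of the lines spanned by sign vectors, with $\alpha=1/d$.

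Both parts of Theorem 1 apply to these operators. They also apply to layer-wise versions, whose cones are products of such unions. In particular, the data-similarity term in [1, Proposition 1] does not reflect a loss of information.

### B. Low-Rank Compression

Identify $\mathbb R^d$ with the $d_1\times d_2$ matrices under the Frobenius norm. Truncating the singular value decomposition at rank $K\le\min(d_1,d_2)$ satisfies Assumption 1 with $\alpha=K/\min(d_1,d_2)$, so Theorem 1-1 applies. This cone is in general not a finite union of subspaces. The Hessian assumption can still be dropped, although we then have no explicit count.

**Proposition 1.** *For rank-$K$ truncation, any $x$, and any $L,\Delta,\tau>0$, there is a finite set $\Gamma$ with the following property. Suppose that $\phi$ and $\tilde\phi$ have $L$-Lipschitz gradients, exceed their infima by at most $\Delta$ at $x$, and are compatible on $\Gamma$. Then $\|\nabla\phi(x)-\nabla\tilde\phi(x)\|\le\tau$.*

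*Proof.* See Section V-F.

### C. Clipping

Clipping, $Q(g)=\min(1,R/\|g\|)g$, projects onto a ball, and (3) fails. Its error floor holds for every server, even on strongly convex problems.

**Proposition 2.** *There is an absolute constant $c_0>0$ such that, for every $D\ge4R$, two instances with $n=2$ have the following properties.*

- *All local Hessians are Lipschitz with eigenvalues in $[\frac12,\frac32]$, and $\|\nabla f_i-\nabla f\|\le2D$ everywhere.*
- *Each worker sends the same clipped message in both instances at every point.*
- *No point satisfies $\|\nabla f\|<c_0D$ in both instances.*

*Proof.* See Section V-G.

## V. Proofs

### A. Proof of Lemma 1

**Step 1) The error bound.** Put $c=c(z)$ and $w=\nabla^2\phi(z)c$. By (3) and Assumption 3, every $v$ satisfies
$$a(z+v)\ge\langle c,\nabla\phi(z+v)\rangle\ge a(z)+\langle w,v\rangle-\frac\rho2\|v\|^2 .$$
Here we used $a(z)=\langle c,\nabla\phi(z)\rangle$ and the symmetry of the Hessian. Taking $v=\pm re_l$ gives
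$$D_l^-(z)-\rho r/2\le w_l\le D_l^+(z)+\rho r/2 .$$
These intervals have midpoints $\hat w_l(z)$ and total length $W(z)$. Hence $\|\hat w(z)-w\|\le\|\hat w(z)-w\|_1\le W(z)/2$.

**Step 2) The expectation.** We have $D_l^-(z)=D_l^+(z-re_l)$ and $|D_l^+|\le L$. Fix all coordinates except $z_l$, and translate its range to $[0,s]$. The average of $D_l^+-D_l^-$ over $z_l$ is
$$\frac1s\Big(\int_{s-r}^sD_l^+\,dz_l-\int_{-r}^0D_l^+\,dz_l\Big)\le\frac{2Lr}s .$$
Summing over $l$ completes the proof. ∎

### B. Proof of Lemma 2

We use cohomology with compact supports, through facts (F1)–(F3) of the Appendix. Let
$$P=[0,\ell]^m\times[0,r],\qquad B=\{(y,s)\in P:\max_jy_j=\ell\},\qquad X^t=P\cap\{\Psi\le t\}.$$
For disjoint sets $I,J\subseteq\{1,\dots,m\}$, let
$$U_{I,J}=\{(y,s)\in P:\ s<r,\ \ y_i=0\ (i\in I),\ \ y_j>0\ (j\in J)\}.$$
Call such a set $U$ *$b$-trivial* if the restriction map $H_c^*(X^{t+b}\cap U)\to H_c^*(X^t\cap U)$ is zero for every $t$. Put $b_0=2m\eta\ell$.

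**Step 1) Every $U_{\emptyset,J}$ is $b_0$-trivial.** Near each point of $P$ there are constant weights $\theta_j>0$ with $\sum_j\theta_j=1$ and $\sum_j\theta_j|\partial_{y_j}\Psi|<2\eta$. A partition of unity gives smooth positive weights on $\mathbb R^{m+1}$ that sum to one and satisfy this inequality throughout $P$. Consider the flow
$$\dot s=0,\qquad\dot y_j=-\theta_j\ \ (j\in J),\qquad\dot y_j=\theta_j\ \ (j\notin J).$$

Start in $P$, and stop when one of the $m$ quantities $y_j$ ($j\in J$) and $\ell-y_j$ ($j\notin J$) equals zero. All of them decrease strictly, so the stopping time is continuous in the starting point, and the stopped path stays in $P$. Their sum decreases at unit rate, so the stopping time is at most $m\ell$. Hence $\Psi$ increases by at most $b_0$ along the path.

Let $A=P\setminus U_{\emptyset,J}$ and $t'=t+b_0$. The stopped flow maps $A$ into itself, because it preserves $s$ and fixes the faces $y_j=0$ with $j\in J$. It ends in $A\cup B$. The inclusion of compact pairs
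$$(X^t,X^t\cap A)\longrightarrow(X^{t'},X^{t'}\cap A)$$
is therefore homotopic to a map that factors through $(X^{t'}\cap(A\cup B),\,X^{t'}\cap A)$.

By (F1), this last pair has the same cohomology as $(X^{t'}\cap B,\,X^{t'}\cap B\cap A)$. Now increase $s$ linearly to $r$. This homotopy preserves $A$, and it preserves $X^{t'}\cap B$ by the monotonicity hypothesis. It ends in $A$, so the cohomology of the pair vanishes. The inclusion thus induces the zero map, as claimed.

**Step 2) Every $U_{I,J}$ is $2^{|I|}b_0$-trivial.** We use induction on $|I|$. For $i\notin I\cup J$, the set $U_{I\cup\{i\},J}$ is closed in $U_{I,J}$, and its complement there is $U_{I,J\cup\{i\}}$. By (F2), we have exact sequences
$$H_c^q(X^t\cap U_{I,J})\to H_c^q(X^t\cap U_{I\cup\{i\},J})\to H_c^{q+1}(X^t\cap U_{I,J\cup\{i\}})$$
that commute with restriction to lower levels $t$.

Suppose that the two outer sets are $b$-trivial, and take a class in the middle group at level $t+2b$. Its restriction to level $t+b$ maps to zero on the right, so it comes from the left group. Its further restriction to level $t$ is then zero. The middle set is therefore $2b$-trivial.

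**Step 3) Conclusion.** By Step 2, the set $U=\{0\}\times[0,r)$ is $2^mb_0$-trivial. Let $t=\Psi(0,0)$ and $t'=t+2^mb_0$, and suppose that $\Psi(0,r)>t'$. Then $X^{t'}\cap U$ is compact, so by (F3) the constant function $1$ is a class in $H_c^0(X^{t'}\cap U)$. Its restriction to $X^t\cap U$ is non-zero, since that set contains $(0,0)$. This is a contradiction. ∎

### C. Proof of Theorem 1

#### 1) Proof of Theorem 1-1

**Step 1) The length of the path.** Consider a step from $y$ to $y^+=y-hc$, where $c=c(z)$ and $\|z-y\|\le h$. Then
$$\langle c,\nabla\phi(y)\rangle\ge a(z)-Lh\ge a(y)-2Lh>\lambda-2Lh.$$
By smoothness, $\phi(y)-\phi(y^+)\ge h(\lambda-\frac52Lh)\ge h\lambda/2$. The number $T$ of steps thus satisfies
$$T\le\frac{2\Delta_x}{h\lambda}\le\frac{64\Delta_x}{\alpha\tau^2}\Big(L+\frac{\rho\Delta}\tau\Big). \tag{4}$$

**Step 2) The error.** We have $\nabla\phi(y)-\nabla\phi(y^+)=\int_0^h\nabla^2\phi(y-tc)\,c\,dt$. By Assumption 3, Lemma 1 and the test $W(z)\le\rho h$,
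$$\|\nabla\phi(y)-\nabla\phi(y^+)-h\hat w(z)\|\le\int_0^h\rho(h+t)\,dt+\frac{\rho h^2}2=2\rho h^2 .$$
At the last point, (3) gives $\|\nabla\phi\|\le\lambda/\sqrt\alpha=\tau/2$. Summing over the steps yields
$$\|\nabla\phi(x)-\hat g\|\le\frac\tau2+2\rho h^2T\le\frac\tau2+\frac{4\rho h\Delta}\lambda\le\tau .$$

**Step 3) The number of messages.** Lemma 1 gives $W\ge0$ and $\mathbf EW\le\rho h/2$. By Markov's inequality, each draw is accepted with probability at least $1/2$. Conditionally on the past, a step uses at most $1+2(2d+1)\le7d$ messages in expectation. The final test uses one more, and (4) gives the stated bound. ∎

#### 2) Proof of Theorem 1-2

Replace $\phi$ by $(\phi(x+\sqrt{\Delta/L}\,\cdot)-\inf\phi)/\Delta$, and apply the same change to $\tilde\phi$. This divides gradients by $\sqrt{L\Delta}$ and preserves compatibility. We may thus assume that $x=0$, $L=1$, $\phi\ge0$, $\phi(0)\le1$ and $\tau\le1$. Put $p=\tilde\phi-\phi$, whose gradient is $2$-Lipschitz.

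Choose an orthonormal basis of each subspace in $\mathcal C$. Let $E$ consist of these vectors and their negatives, and set
$$M=|E|,\qquad\nu=\sqrt{\alpha/d},\qquad\lambda=\frac{\nu\tau}8,\qquad\ell=\frac\lambda{6M},\qquad\zeta=c_1\tau^5 .$$
Take $c_1>0$, depending only on $M$ and $\nu$, so small that
$$\zeta\le\ell\qquad\text{and}\qquad\frac2{\lambda\ell}\cdot2^{M+3}M\sqrt{\zeta\ell}\le\frac\tau2 . \tag{5}$$
This is possible because $\lambda$ and $\ell$ are constant multiples of $\tau$.

Let $\mathcal B$ be the ball of radius $3/\lambda$ about $0$. Let $\Gamma$ be a cubic grid that comes within $\zeta$ of every point of $\mathcal B$. It can be chosen with at most $(C/\tau^2)^{3d}$ points.

**Step 1) What compatibility gives.** Let $q$ be a common nearest point of $g$ and $g'$, lying in the subspace $V\subseteq\mathcal C$. Then $q$ is the orthogonal projection of both vectors onto $V$. Some $c\in E\cap V$ satisfies $\langle c,q\rangle\ge\|q\|/\sqrt d$, so by (3)
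$$\langle c,g\rangle=\langle c,g'\rangle\ge\nu\max(\|g\|,\|g'\|)\ge\frac\nu2\|g-g'\| .$$
Apply this at a grid point within $\zeta$ of $z\in\mathcal B$. We obtain $c\in E$ with
$$|\langle c,\nabla p(z)\rangle|\le2\zeta,\qquad\langle c,\nabla\phi(z)\rangle\ge\frac\nu2\|\nabla p(z)\|-2\zeta. \tag{6}$$

**Step 2) A descent step that preserves a discrepancy.** Fix a unit vector $e$, and put $u=\langle e,\nabla p\rangle$. Suppose that $\|\xi\|\le2/\lambda$ and $u(\xi)\ge\tau/2$. We claim that there are a point $\xi'$ and a number $\sigma\ge\ell$ with
$$\|\xi'-\xi\|\le\sigma,\qquad\phi(\xi')\le\phi(\xi)-\frac{\lambda\sigma}2,\qquad u(\xi')\ge u(\xi)-2^{M+3}M\sqrt{\zeta\ell}. \tag{7}$$

Every $z$ within $\lambda/3$ of $\xi$ lies in $\mathcal B$, and its vector $c$ from (6) satisfies
$$\langle c,\nabla\phi(\xi)\rangle\ge\frac\nu2\Big(\frac\tau2-\frac{2\lambda}3\Big)-2\zeta-\frac\lambda3\ge\lambda .$$
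Let $b_1,\dots,b_m$ be all vectors of $E$ whose inner product with $\nabla\phi(\xi)$ is at least $\lambda$. They need not be linearly independent. For $y\in[0,\ell]^m$, put $\xi(y)=\xi-\sum_jy_jb_j$. Let $y^*$ maximize $u(\xi(y))$ subject to $\max_jy_j=\ell$, and call the maximum $u^*$. Define
$$r=\sqrt{\zeta\ell}\le\ell,\qquad\Psi(y,s)=p(\xi(y)+se)-u^*s-s^2 .$$

For $s\in[0,r]$, the point $\xi(y)+se$ is within $2M\ell=\lambda/3$ of $\xi$. Hence (6) gives $\min_j|\partial_{y_j}\Psi|\le2\zeta$. If $\max_jy_j=\ell$, then
$$\partial_s\Psi=u(\xi(y)+se)-u^*-2s\le0,$$
because $u$ is $2$-Lipschitz. Smoothness of $p$ and Lemma 2 now give
$$(u(\xi)-u^*)\,r-2r^2\le\Psi(0,r)-\Psi(0,0)\le2^{m+2}m\zeta\ell .$$
It follows that $u(\xi)-u^*\le2^{M+3}M\sqrt{\zeta\ell}$.

Take $\xi'=\xi(y^*)$ and $\sigma=\sum_jy_j^*\in[\ell,\lambda/6]$. Then $\|\xi'-\xi\|\le\sigma$ and $\phi(\xi')\le\phi(\xi)-\lambda\sigma+\sigma^2/2$, which proves (7).

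**Step 3) Iteration.** Suppose that $\|\nabla p(0)\|>\tau$, and choose $e$ so that $u(0)>\tau$. Apply (7) repeatedly, starting from $0$. Since $\phi(0)\le1$ and $\phi\ge0$, the numbers $\sigma$ used so far always sum to at most $2/\lambda$. The current point therefore has norm at most $2/\lambda$, and at most $2/(\lambda\ell)$ steps have been made.

By (5), the current point also satisfies $u\ge\tau/2$. Another step is thus always possible, which contradicts the bound on the number of steps. Hence $\|\nabla p(0)\|\le\tau$. ∎

### D. Proof of Theorem 2

Define
$$V^k=\frac1n\sum_{i=1}^n\big(f_i(x^k)-\inf f_i\big)+\frac{\gamma(1-\beta)}\beta\|\nabla f(x^k)-v^{k-1}\|^2\ \ge0 .$$
The recovery at $x^0$ is valid, so $V^0\le H+\tau^2/(3L)\le2H$.

Suppose that $V^k\le2H$. The local gaps $f_i(x^k)-\inf f_i$ then sum to at most $2nH=\Delta$, so Theorem 1 gives $\|\hat g^k-\nabla f(x^k)\|\le\epsilon/4$. If the method stops, then $\|\nabla f(x^k)\|\le\epsilon$. Otherwise $\|\nabla f(x^k)\|>\epsilon/2$, and inequality (8) of the Appendix gives
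$$V^{k+1}\le V^k-\gamma\epsilon^2/16 .$$
By induction, the method stops with $k\le32H/(\gamma\epsilon^2)=96LH/(\beta\epsilon^2)$.

The message counts follow by summing the bounds of Theorem 1 over workers and iterations. In part 1, we use again that the local gaps sum to at most $2nH$. ∎

### E. Proof of Theorem 3

Let $\sigma=3$ for the first bound and $\sigma=2$ for the second. We construct losses whose initial gaps and derivatives of orders $2,\dots,\sigma$ are bounded by an absolute constant. Dividing all losses by that constant gives the stated normalization. Below, $C$ denotes absolute constants.

**Step 1) The reference instance.** For small $\lambda>0$, put
$$w=\lambda^{1/(\sigma-1)},\qquad N=\big\lfloor(2\lambda w)^{-\sigma/(\sigma-1)}\big\rfloor,\qquad b=\frac1{2\lambda N}.$$
Then $N=\Theta(\lambda^{-\sigma^2/(\sigma-1)^2})$, $w^\sigma/N\le b^\sigma$ and $b\le w\le1$.

Fix a smooth convex function $S$ with $S=0$ on $(-\infty,0]$ and $S'=1$ on $[1,\infty)$. For a small absolute constant $t>0$, let
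$$f_1(x)=\lambda S(1+1/\lambda-x_1),\qquad f_2(x)=3\lambda S(1+x_1)+\frac{t\lambda}{2w}x_2^2 .$$
Note that $\nabla f_1=(-\lambda,0)$ wherever $x_1\le1/\lambda$. Suppose that some run on this instance stops after at most $N$ messages and outputs $\hat x$.

**Step 2) An invisible perturbation.** Divide $[0,1/\lambda]$ into $2N$ intervals of length $b$. At least $N$ of them have no queried first coordinate in their interior. Let $\psi$ decrease from $w^\sigma$ to $0$ by a rescaled smooth step of height $w^\sigma/N$ on each of $N$ such intervals, and let it be constant elsewhere. Then $|\psi^{(i)}|\le Cb^{\sigma-i}$ for $1\le i\le\sigma$.

Fix a smooth $\chi$ whose derivative has compact support, takes values in $[0,1]$, and equals $1$ on $[-1,1]$. Put $p(x)=t\,\psi(x_1)\chi(x_2/w)$. Since $b\le w$,
$$|\partial_1^i\partial_2^jp|\le Ct\,w^{\sigma-i-j}\qquad\text{for }i+j\le\sigma.$$
Thus $f_1\pm p$ are admissible losses, and $\|\nabla p\|\le\lambda/4$ when $t$ is small.

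Where $x_1\le1/\lambda$, Top-1 selects the first coordinate of $\nabla(f_1\pm p)$. Elsewhere $p=0$. Since $\partial_1p=0$ at every queried point, the same run occurs on both instances $(f_1\pm p,f_2)$.

**Step 3) The output is wrong on one instance.** Let $f^\pm$ be the two averages. If $\hat x_1\ge0$, then $2\partial_1f^\pm(\hat x)\ge3\lambda-\frac54\lambda$. If $\hat x_1<0$, put $z=\hat x_2/w$. Then
$$2\partial_2f^\pm(\hat x)=t\lambda\big(z\pm\chi'(z)\big),$$
and $|z\pm\chi'(z)|\ge1$ for one choice of sign.

In both cases, one instance has gradient norm at least $t\lambda/2$ at $\hat x$. Taking $\lambda$ to be a sufficiently large constant multiple of $\epsilon$ gives a contradiction. Every run on the reference instance therefore uses more than $N$ messages, and $\sigma^2/(\sigma-1)^2$ equals $9/4$ or $4$. ∎

### F. Proof of Proposition 1

**Step 1) Compatibility everywhere forces equal gradients.** Let $\phi$ and $\tilde\phi$ be compatible everywhere, and put $p=\tilde\phi-\phi$. For a matrix $G$, let
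$$\mathcal N(G)=\{Z:Z^\top G=0,\ GZ^\top=0\}.$$
This is the normal space at $G$ to the manifold of matrices with the same rank as $G$.

A best rank-$K$ approximation $q$ of $g$ satisfies $q^\top(g-q)=0$ and $(g-q)q^\top=0$. A common message $q$ at $z$ therefore lies in $\mathcal N(\nabla p(z))$. By (3), it also satisfies $\|q\|\ge\sqrt\alpha\|\nabla p(z)\|/2$.

Suppose that $\nabla p$ is not identically zero, and let $\Omega$ be the open set on which its rank is maximal. At almost every $z\in\Omega$, the Hessian $\nabla^2p(z)$ exists, is symmetric, and has its range in the tangent space of the fixed-rank manifold. It therefore vanishes on $\mathcal N(\nabla p(z))$.

Fix $z_0\in\Omega$, $G=\nabla p(z_0)$ and $Z\in\mathcal N(G)$. The orthogonal projection of $Z$ onto $\mathcal N(\nabla p(z))$ is a locally Lipschitz vector field on $\Omega$. Its flow is locally bi-Lipschitz and so preserves null sets. By Fubini's theorem, $\nabla p$ is constant along almost every trajectory, and by continuity along every trajectory.

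The trajectory through $z_0$ is thus a line with velocity $Z$. It never leaves $\Omega$, because $\nabla p=G$ on its closure. Hence $\nabla p=G$ on the affine space $z_0+\mathcal N(G)$.

At each point of this space, the common message $q$ is parallel to the space, and the slope of $\phi$ along $q$ is $\|q\|\ge\sqrt\alpha\|G\|/2>0$. But the restriction of $\phi$ is bounded below and has a Lipschitz gradient, so gradient descent on it finds arbitrarily small gradients. This is a contradiction.

**Step 2) Compactness.** Let $\Gamma_j$ be a finite set that comes within $1/j$ of every point in the ball of radius $j$ about $x$. Suppose that every $\Gamma_j$ fails, with a pair $\phi_j,\tilde\phi_j$ normalized to vanish at $x$. Their gradients at $x$ have norm at most $\sqrt{2L\Delta}$.

By the Arzelà–Ascoli theorem, a subsequence converges locally in $C^1$ to two functions that are bounded below and have $L$-Lipschitz gradients. Having a common nearest point is a closed relation, so the limits are compatible everywhere. Their gradients at $x$ differ by at least $\tau$, contrary to Step 1. ∎

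### G. Proof of Proposition 2

Take $b\in\mathbb R^d$ with $\|b\|=D$. Fix a smooth $\chi$ supported in $[-\frac12,\frac12]$ with $\chi(z)=z$ for $|z|\le\frac14$, and define
$$f_1^\pm(x)=\tfrac12\|x-b\|^2\pm tD^2\chi\big(\|x-b\|/D-1\big),\qquad f_2(x)=\tfrac12\|x+b\|^2 .$$
For a small absolute constant $t\in(0,\frac12]$, the perturbation has Hessian norm at most $\frac12$ and gradient norm at most $D/4$. It is smooth and compactly supported, so the first property holds.

On the support of the perturbation, both gradients $\nabla f_1^\pm(x)$ are positive multiples of $x-b$ with norm at least $D/4\ge R$. Their clipped values therefore agree everywhere.

The two averages are $\frac12$-strongly convex, and their gradients vanish at $\pm tb/2$. Every point is at distance at least $tD/2$ from one of these minimizers. The last property follows with $c_0=t/4$. ∎

## VI. Conclusion

For non-convex losses that are bounded below, sparse, sign and low-rank messages determine the full gradient. A server can therefore remove the error floor of compressed momentum methods without changing the workers. Clipped messages do not allow this.

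Our message bounds are not tight. With Lipschitz Hessians, the exponent of $1/\epsilon$ lies between $9/4$ and $5$. Without them, we do not know whether Top-$K$ admits a bound that is polynomial in both $d$ and $1/\epsilon$. We also leave open the case in which workers compress stochastic gradients.

## Appendix: Basic Facts

**Momentum descent.** The following is the case of [1, Lemma 1] that we use. If $\nabla f$ is $L$-Lipschitz and $0<\gamma\le\beta/(3L)$, then (2) satisfies, with $V^k$ as in Section V-D and $\eta^k=\hat g^k-\nabla f(x^k)$,
$$V^{k+1}\le V^k-\frac\gamma2\|\nabla f(x^k)\|^2+\gamma\|\eta^k\|^2 . \tag{8}$$
To verify it, put $E_k=\|\nabla f(x^k)-v^{k-1}\|^2$, $F_k=\|\nabla f(x^k)-v^k\|^2$ and $S_k=\|x^{k+1}-x^k\|^2$, and combine
$$f(x^{k+1})\le f(x^k)-\tfrac\gamma2\|\nabla f(x^k)\|^2-\big(\tfrac1{2\gamma}-\tfrac L2\big)S_k+\tfrac\gamma2F_k,$$
$$F_k\le(1-\beta)E_k+\beta\|\eta^k\|^2,\qquad E_{k+1}\le\big(1+\tfrac\beta2\big)F_k+\big(1+\tfrac2\beta\big)L^2S_k .$$

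**Cohomology.** We use Alexander–Spanier cohomology with real coefficients on locally compact subsets of Euclidean space [18, Ch. 6].

- **(F1)** For a compact pair $(X,A)$, there is a natural isomorphism $H^*(X,A)\cong H_c^*(X\setminus A)$. Homotopic maps of compact pairs induce the same map.
- **(F2)** If $Z$ is closed in $Y$, the sequence $H_c^q(Y)\to H_c^q(Z)\to H_c^{q+1}(Y\setminus Z)$ is exact. It is natural under restriction to closed subsets of $Y$.
- **(F3)** $H_c^0(Y)$ consists of the locally constant functions on $Y$ with compact support.
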